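# A Short Convergence Proof for the Expected Residual Minimization Method for Stochastic Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Lin and Yang studied quasi-Monte Carlo approximations of the expected residual minimization problem for stochastic mixed variational inequalities. Their main convergence theorem says that, under the cone-continuity property, accumulation points of stationary points of the approximations are stationary for the true problem. We derive it from a single one-sided inequality, without their calmness hypothesis. We make explicit two conditions on which their argument also relies: a local integrable bound for the gradient of the residual, and consistency of the quadrature rule, here on countably many fixed functions. An example shows that the theorem is false if the first condition is omitted. We also treat optimal solutions and, under calmness and pointwise exponential tail bounds, the rate of convergence.

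**Key words:** *stochastic mixed variational inequality, expected residual minimization, gap function, quasi-Monte Carlo method, stationary point.*

**Mathematics Subject Classification:** *90C15, 90C33*

## 1 Introduction

Fix a nonempty closed convex set $S\subseteq R^n$, a convex function $g$, and a random vector $\xi$ with support $\Xi$ and density $\rho$. Given $f:R^n\times\Xi\to R^n$, the stochastic mixed variational inequality problem asks for $x\in S$ with
$$\langle f(x,\xi),y-x\rangle+g(y)-g(x)\ge0,\qquad\forall y\in S,\ \text{a.e. }\xi\in\Xi .$$
One point rarely solves almost all scenarios, so the expected residual minimization (ERM) method minimizes the mean of a merit function instead. The method is due to Chen and Fukushima [4]. Luo and Lin [6] applied it to variational inequalities, and Chen, Lin and Yang [3] to the mixed problem above.

Our subject is [3, Theorem 3.12], on the convergence of stationary points. Its difficulty lies in showing that the sampled gradients converge along a moving sequence of points. In [3, Lemma 3.9] this is done by splitting the gradient difference into six terms and estimating each. A shorter known route is a uniform law of large numbers for the gradients; see [9, Theorem 9.60] and, for randomized quasi-Monte Carlo sampling, [7, Theorem 3]. That law is proved by combining an oscillation estimate, pointwise convergence, continuity of the limit and a finite covering.

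The proof below does without these steps. We bound each partial derivative, and its negative, by its supremum over a ball, pass to the limit in the quadrature, and shrink the ball. This device is Wald's [10], and related one-sided arguments give epigraphical laws of large numbers [2]. Our observation is that, applied to the partial derivatives, it already proves the theorem. Calmness of $\nabla_xf$, second derivatives of $g$ and a Lipschitz constant for $g$ are not needed.

One correction to [3] is unavoidable. The proof of [3, Theorem 3.3] applies dominated convergence with a majorant, (3.6) there, that contains a product of two integrable functions. The printed assumptions do not make this product integrable. We state the required integrability as condition (D). Example 3.5 shows that, without it, [3, Theorem 3.12] is false.

Section 2 computes the gradient of the residual. Section 3 proves the convergence theorems, and Section 4 concerns exponential rates.

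We write $\|\cdot\|$ for the Euclidean or spectral norm and $\nabla_xf$ for the transposed Jacobian. The following assumption is in force throughout.

**Assumption 1.1.** The function $g$ is convex on $S$ and continuously differentiable on an open set containing $S$. The mapping $f$ is measurable in $\xi$ and, outside a null set of $\xi$, continuously differentiable in $x$. This null set is discarded and contains no sample point.

## 2 The ERM Formulation and Its Gradient

For $\alpha>0$, the regularized gap function is
$$r(x,\xi):=\max_{y\in S}\Big\{\langle f(x,\xi),x-y\rangle+g(x)-g(y)-\frac\alpha2\|x-y\|^2\Big\}.$$
The choice $y=x$ shows that $r\ge0$ on $S$. The ERM problem is
$$\min_{x\in S}\ \theta(x):=E[r(x,\xi)],\tag{2.1}$$
where, as in [3], $\theta$ is taken to be finite on $S$. The gradient formula below goes back to Fukushima [5] for $g=0$. We prove it by the standard argument for smoothness of the conjugate of a strongly convex function.

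**Lemma 2.1.** *Let $y(u)$ be the unique maximizer in*
$$H(u):=\max_{y\in S}\Big\{\langle u,y\rangle-g(y)-\frac\alpha2\|y\|^2\Big\},$$
*and put $h(x,\xi):=x-y(\alpha x-f(x,\xi))$. Then $y(\cdot)$ is $1/\alpha$-Lipschitz, and $r(\cdot,\xi)$ is continuously differentiable near $S$ with*
$$\nabla_xr=f+\nabla g+(\nabla_xf-\alpha I)h.\tag{2.2}$$
*On each bounded subset of $S$ there is a constant $C$, independent of $\xi$, such that*
$$\|\nabla_xr\|\le C(1+\|f\|)(1+\|\nabla_xf\|).\tag{2.3}$$

*Proof.* Let $d=y(u)-y(v)$. Strong concavity of the two maximization problems gives
$$\frac\alpha2\|d\|^2\le H(u)-H(v)-\langle u-v,y(v)\rangle\le\langle u-v,d\rangle-\frac\alpha2\|d\|^2 .$$
Hence $\|d\|\le\|u-v\|/\alpha$, and the middle expression is $O(\|u-v\|^2)$. Thus $\nabla H(v)=y(v)$. Expanding the square in the definition of $r$ yields
$$r=\langle f,x\rangle+g(x)-\frac\alpha2\|x\|^2+H(\alpha x-f),$$
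and (2.2) follows by the chain rule. Finally, $\|h\|\le2\|x\|+\|y(0)\|+\|f\|/\alpha$, which gives (2.3). □

The domination condition at a point $x^*\in S$ is the following.

**(D)** There are an open ball $U\ni x^*$ and an integrable function $W$ such that
$$(1+\|f(x,\xi)\|)(1+\|\nabla_xf(x,\xi)\|)\le W(\xi),\qquad\forall x\in S\cap U,\ \xi\in\Xi.$$

Under (D), for $x\in S\cap U$ the quotient
$$\frac{|r(x,\xi)-r(x^*,\xi)-\langle\nabla_xr(x^*,\xi),x-x^*\rangle|}{\|x-x^*\|}$$
is at most $2CW(\xi)$ and tends to zero as $x\to x^*$. By dominated convergence, $\theta$ is differentiable at $x^*$ relative to $S$, with gradient
$$\nabla\theta(x^*)=E[\nabla_xr(x^*,\xi)].\tag{2.4}$$
As in [3, (3.3)], $\nabla\theta$ always denotes this vector. If the bound in (D) holds on all of $U$, the same argument shows that it is the ordinary gradient.

## 3 Quasi-Monte Carlo Approximation

For a finite sample $\Xi_k\subseteq\Xi$ of size $N_k$, put
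$$Q_k\psi:=\frac1{N_k}\sum_{\xi^i\in\Xi_k}\psi(\xi^i)\rho(\xi^i).$$
The approximation of (2.1) is
$$\min_{x\in S}\ \theta^k(x):=Q_kr(x,\cdot).\tag{3.1}$$
Any other nonnegative weights may be used in what follows.

A *cell* is a nonempty intersection of $S$ with an open ball of rational center and radius. There are countably many cells. Each $x^*\in S$ lies in a decreasing sequence of cells $B_m$ with diameters tending to zero, and we then write $B_m\downarrow x^*$. Suprema and infima over a cell of functions continuous in $x$ may be taken over a countable dense subset, so they are measurable in $\xi$.

We begin with optimal solutions [3, Theorem 3.6], where Wald's argument applies directly. This result is not used later.

**Theorem 3.1.** *Fix a minimizing sequence $\{z^j\}$ for (2.1). Suppose that $Q_k\psi\to E[\psi]$ for the functions $\psi=r(z^j,\cdot)$ and $\psi=\inf_{x\in B}r(x,\cdot)$, where $B$ is any cell. If $x^k$ solves (3.1) for each $k$, then every accumulation point $x^*$ of $\{x^k\}$ solves (2.1).*

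*Proof.* Take $B_m\downarrow x^*$. Along a subsequence with $x^k\to x^*$,
$$E\Big[\inf_{x\in B_m}r(x,\xi)\Big]\le\liminf_k\theta^k(x^k)\le\lim_k\theta^k(z^j)=\theta(z^j).$$
As $m\to\infty$, the left side increases to $\theta(x^*)$ by monotone convergence. Now let $j\to\infty$. □

For stationary points, let
$$S=\{x: b_i(x)\le0\ (i=1,\dots,p),\ c_j(x)=0\ (j=1,\dots,q)\},$$
with $b_i$ convex and differentiable and $c_j$ affine. For $x\in S$ define
$$K(x):=\Big\{\sum_{i:\,b_i(x)=0}\zeta_i\nabla b_i(x)+\sum_{j=1}^q\eta_j\nabla c_j(x):\ \zeta_i\ge0,\ \eta_j\in R\Big\}.$$

**Definition 3.2.** A point $x\in S$ is *stationary* for (2.1) if $-\nabla\theta(x)\in K(x)$, and for (3.1) if $-\nabla\theta^k(x)\in K(x)$. The *cone-continuity property* (CCP) holds at $x^*$ if $x^k\to x^*$ in $S$, $v^k\in K(x^k)$ and $v^k\to v$ together imply $v\in K(x^*)$.

These are the KKT conditions and the form of CCP used in [3]. The original CCP of [1] implies this form, because constraints inactive at $x^*$ remain inactive nearby.

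For a cell $B$ and a signed coordinate vector $e\in\{\pm e_1,\dots,\pm e_n\}$, set
$$\psi_{B,e}(\xi):=\sup_{x\in B}\langle e,\nabla_xr(x,\xi)\rangle .$$
In [3, Lemma 3.1], the limit $Q_k\psi\to E[\psi]$ is taken to hold for every integrably bounded $\psi$. We need only countably many instances of it.

**(Q)** $Q_k\psi_{B,e}\to E[\psi_{B,e}]$ whenever $\psi_{B,e}$ is integrable.

**Theorem 3.3.** *Assume (Q). Let $x^k$ be stationary for (3.1) for each $k$, and let $x^*$ be an accumulation point of $\{x^k\}$ at which (D) and CCP hold. Then $x^*$ is stationary for (2.1).*

*Proof.* Pass to a subsequence with $x^k\to x^*$, and take $B_m\downarrow x^*$ with $B_1\subseteq U$. For fixed $m$, we have $x^k\in B_m$ for all large $k$. Since the weights are nonnegative,
$$\limsup_k\,\langle e,\nabla\theta^k(x^k)\rangle\le\lim_kQ_k\psi_{B_m,e}=E[\psi_{B_m,e}].$$
Here (Q) applies because $|\psi_{B_m,e}|\le CW$ by (2.3). As $m\to\infty$, continuity gives $\psi_{B_m,e}(\xi)\to\langle e,\nabla_xr(x^*,\xi)\rangle$. By dominated convergence and (2.4),
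$$\limsup_k\,\langle e,\nabla\theta^k(x^k)\rangle\le\langle e,\nabla\theta(x^*)\rangle .$$
Taking $e=\pm e_1,\dots,\pm e_n$ shows that $\nabla\theta^k(x^k)\to\nabla\theta(x^*)$. Since $-\nabla\theta^k(x^k)\in K(x^k)$, CCP gives $-\nabla\theta(x^*)\in K(x^*)$. □

**Remark 3.4.** Condition (Q) follows from the usual consistency results for a single integrand. Let $\Xi=[0,1]^d$ and $N_k\to\infty$.

(i) Suppose that $\rho$, $f$ and $\nabla_xf$ are continuous in all variables. Then (D) holds everywhere and each $\rho\psi_{B,e}$ is continuous. Hence (Q) holds for all point sets whose star discrepancy tends to zero.

(ii) For an independent uniform sequence, (Q) holds almost surely by the strong law of large numbers. The same is true on any $\Xi$ for independent copies of $\xi$ with weights $1/N_k$.

(iii) For a nested uniform scramble of a $(t,d)$-sequence with bounded gain coefficients, the strong law holds for each integrand in $L^s$ with $s>1$ [8, Theorem 5]. Hence (Q) holds almost surely if each $\rho\psi_{B,e}$ lies in such a space.

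In (ii) and (iii), one null set serves for all sequences $\{x^k\}$, so $x^*$ may depend on the sample.

Besides smoothness of $f$ and the conditions on $g$, the printed hypotheses of [3, Theorem 3.12] are CCP and the integrability of three functions: $f(x,\cdot)$, a Lipschitz modulus $\kappa$ of $f$, and a calmness modulus $\gamma$ of $\nabla_xf$ at $x^*$. Calmness means that
$$\|\nabla_xf(x,\xi)-\nabla_xf(x^*,\xi)\|\le\gamma(\xi)\|x-x^*\|$$
for $x$ in a neighborhood of $x^*$ independent of $\xi$. These hypotheses cannot replace (D).

**Example 3.5.** Let $S=R$, $g=0$ and $\alpha=1$, with $\xi$ uniform on $[0,1]$. Then $r=f^2/2$, $K(x)=\{0\}$, and CCP holds. Choose a smooth nondecreasing $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $\varphi'(1/2)=2$. Set $f(x,0)=0$. For $\xi>0$, put $t=\xi^{1/8}$ and
$$w(x,\xi)=t^2\varphi\Big(\frac{x-t}{t^{10}}\Big),\qquad f(x,\xi)=\sqrt{6\xi^{-1/2}+2\sin x-2w(x,\xi)}.$$
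Primes on $f$ and $w$ denote derivatives in $x$. We have $\xi^{-1/4}\le f\le3\xi^{-1/4}$ and $0\le w'\le(\max\varphi')/\xi$. Therefore
$$|f'|=\frac{|\cos x-w'|}{f}\le\kappa(\xi):=(1+\max\varphi')\,\xi^{-3/4}.$$
For $x\le t$ we have $w=0$ and $|f''|\le2$. For $x>t$ we have $|f'(x,\xi)-f'(0,\xi)|\le2\kappa x/t$. Thus $f'$ is calm at $0$ with modulus $\gamma=2+2\kappa/t=O(\xi^{-7/8})$. All three integrability hypotheses hold.

Since $0\le w\le x^2$, the objective is finite and $\theta(x)=6+\sin x+O(x^2)$. Hence $\theta'(0)=1$, and $0$ is not stationary.

Now use the points $\xi^i=i/k$, $i=1,\dots,k$. Then $(\theta^k)'(0)=1$. At $z=t+t^{10}/2$ with $t=k^{-1/8}$, we have $w'(z,1/k)=2k$, so $(\theta^k)'(z)\le-1$. Thus $\theta^k$ has a stationary point $x^k\in(0,2k^{-1/8})$, and $x^k\to0$.

The same failure occurs almost surely for an independent uniform sequence with $N_k=k$, where (Q) holds. Each $\theta^k$ has a stationary point in $(0,\pi)$. By the second Borel–Cantelli lemma, $\xi^k\le1/k$ infinitely often, and for these $k$ the calculation above, with $t=(\xi^k)^{1/8}$, gives one in $(0,2k^{-1/8})$.

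## 4 Exponential Rate for Stationary Points

Let $X\subseteq S$ be compact. In this section we assume that $\|\nabla_xf(\cdot,\xi)\|\le\kappa(\xi)$ on $S$. We also assume that $\nabla g$ and $\nabla_xf$ are calm relative to $X$ at each $x\in X$, with moduli $L_x$ and $\gamma_x(\xi)$.

By Lemma 2.1, $h(\cdot,\xi)$ is $(2+\kappa/\alpha)$-Lipschitz on $S$. Subtracting (2.2) at two points therefore shows that $\nabla_xr$ is calm at $x$ with modulus
$$p_x:=\kappa+L_x+(\kappa+\alpha)(2+\kappa/\alpha)+\gamma_x\|h(x,\cdot)\|.$$
Consequently, for all $k$ and all $x'\in X$ near $x$,
$$\|\nabla\theta^k(x')-\nabla\theta^k(x)\|\le\|x'-x\|\,Q_kp_x.\tag{4.1}$$

Let the samples be random, and let $T^*$ be the set of stationary points of (2.1). The next result is a version of [3, Theorem 4.4]. Its two tail bounds play the roles of Lemma 4.2 and Assumption 4.1 in [3]. They are hypotheses, and we do not claim them for every randomized quasi-Monte Carlo rule. The covering argument is standard; compare [11].

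**Theorem 4.1.** *In the setting of this section, let (D) and CCP hold at every point of $X$. Suppose that each $x\in X$ has a constant $\mu_x>0$ such that, for every $\delta>0$, both*
$$\mathrm{Prob}\{\|\nabla\theta^k(x)-\nabla\theta(x)\|\ge\delta\}\quad\text{and}\quad\mathrm{Prob}\{Q_kp_x\ge\mu_x\}\tag{4.2}$$
*decay exponentially in $k$. Let the random vector $x^k$ almost surely lie in $X$ and be stationary for (3.1). Then for every $\epsilon>0$ there are $c,\beta>0$ such that*
$$\mathrm{Prob}\{d(x^k,T^*)\ge\epsilon\}\le ce^{-\beta k}\qquad\text{for all }k.$$

*Proof.* The set $Y=\{x\in X:d(x,T^*)\ge\epsilon\}$ is compact. For $x\in Y$ we have $-\nabla\theta(x)\notin K(x)$. By CCP, there is $\delta_x>0$ such that every $x'\in X$ with $\|x'-x\|<\delta_x$ satisfies both (4.1) and
$$d(-\nabla\theta(x),K(x'))>(1+\mu_x)\delta_x .$$
If $\|x^k-x\|<\delta_x$, stationarity then gives
$$(1+\mu_x)\delta_x<\|\nabla\theta^k(x^k)-\nabla\theta(x)\|\le\delta_xQ_kp_x+\|\nabla\theta^k(x)-\nabla\theta(x)\|.$$
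So one of the events in (4.2) occurs, with $\delta=\delta_x$. Cover $Y$ by finitely many of these balls and add the probabilities. □

**Remark 4.2.** Theorems 3.3 and 4.1 use no property of $K$ other than CCP. The normal cone mapping $N_S$ always has a closed graph. Both theorems therefore hold without a constraint qualification if stationarity is defined with $N_S$ in place of $K$, as it is in the proof of [3, Theorem 4.4].
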